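# Hidden units of tree networks at saturation: exact laws for the local fields and replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage of Gaussian inputs with unbiased random outputs, at zero margin, in tree networks with a fixed number $K\ge2$ of hidden units. For the PARITY, COMMITTEE and AND machines we prove two laws that hold for every hidden unit of every solution as the load approaches the capacity $\alpha_c$. The $\delta$ peak of the local fields has weight $1/(K\alpha_c)$, and their second moment is $1-1/(K\alpha_c)$. For every nonconstant permutation symmetric output function we prove that the capacity is strictly below its replica symmetric value. For the same functions and every fixed $r$, the ansatz with $r$ steps of replica symmetry breaking fails at all loads close enough to $\alpha_c$. Thus the peak does not disappear in the exact solution, and the AND machine is not replica symmetric. This settles two questions raised by Malzahn and Engel.

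## I. Introduction

A multilayer network that stores random input-output pairs can share the work among its hidden units in many ways. The sharing is recorded in the distribution of the local fields, which also determines the correlations between the units. Under the assumption of replica symmetry (RS) this distribution has a simple form at saturation [1]. A correct internal representation is left alone, and a wrong one is repaired by the least adjustment of the fields. The adjusted fields form a $\delta$ peak at zero.

Replica calculations indicate that the PARITY and COMMITTEE machines require replica symmetry breaking (RSB) [2]. Malzahn and Engel [3] found that for $K=3$ one step of RSB removes about half of the peak, and suggested that the peak might vanish in the full solution. For the AND machine they found no correction and conjectured that RS is exact, as had been argued in [4].

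Other nonrigorous work points the opposite way. Gerl and Krey [5] predicted RSB for the AND machine with two units, because a count of active constraints disagrees with the RS capacity. Franz, Hwang and Urbani [6] found *isostaticity*, meaning one active constraint per coupling, in simulations and in a continuous RSB ansatz for related machines with a margin. Infinitely wide machines are treated with continuous RSB in [7].

Rigorous upper bounds on the capacity of tree networks come from counting [8] and from Gaussian comparison [9], and they improve on RS for PARITY and COMMITTEE machines. For the single-layer spherical perceptron the free energy is now known [10]. Isostaticity has been proved for its equilibrium measure at margin $-1$ [11], by analyzing a variational formula with one field per pattern.

In the present paper we treat the multilayer problem without a formula for the free energy. We use the invariance of the storage problem under linear maps of the inputs, and the fact that a unit with fewer marginal patterns than couplings has room to take over more work. Section II shows for all nonconstant symmetric output functions that neither RS nor any fixed number of RSB steps can hold up to saturation. Section III shows for the PARITY, COMMITTEE and AND machines that each hidden unit is separately isostatic at saturation. This holds for all solutions, and not only for typical ones.

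## II. General results

### A. Model and statements

Fix $K\ge2$ and a nonconstant permutation symmetric function $F:\{\pm1\}^K\to\{\pm1\}$. Put $n=N/K$. The inputs $\xi_k^\nu\in\mathbb R^n$ are standard Gaussian, the outputs $\sigma^\nu$ are uniform signs, and all are independent. A network $J=(J_1,\dots,J_K)$ consists of unit vectors in $\mathbb R^n$, and its local fields are $h_k^\nu=\xi_k^\nu\cdot J_k$. We write $G_k$ for the matrix with rows $\xi_k^\nu$.

Let $L_\sigma\subset\mathbb R^K$ be the union of the open orthants whose sign vector $\tau$ is *legal*, that is, $F(\tau)=\sigma$. The solution space for $M=\lfloor\alpha N\rfloor$ patterns is

$$S_M=\{J:\ h^\nu\in L_{\sigma^\nu}\text{ for all }\nu\le M\}.$$

Let $M_c$ be the largest $M$ with $P(S_M\neq\emptyset)\ge1/2$. By Cover's theorem [12], one unit can give prescribed signs to $m$ Gaussian vectors with probability $P(\mathrm{Bin}(m-1,\frac12)<n)$. Hence $\liminf M_c/N\ge2/K$, and the counting bound [8] shows that $M_c/N$ is bounded. Throughout, $N\to\infty$ along any sequence on which $M_c/N$ converges, and $\alpha_c$ denotes the limit. Lemma 3 below shows that $\alpha_c$ is a sharp threshold.

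"With high probability" (whp) refers to $N\to\infty$ at fixed $\alpha\le\alpha_c+1$. Constants $c,C>0$ may depend on $F$ and on parameters already fixed. They do not depend on $\alpha$, except in Lemma 3 and Eq. (7).

Let $d_\sigma(x)$ be the distance from $x\in\mathbb R^K$ to $L_\sigma$. The nearest point $\Pi_\sigma(x)$ of the closure $\bar L_\sigma$ is unique for almost every $x$. It arises by setting some number $\zeta_\sigma(x)$ of the coordinates of $x$ to zero. With $z$ standard Gaussian in $\mathbb R^K$, the RS prediction at saturation [1,3] is

$$h=\Pi_\sigma(z),\qquad 1/\alpha_{\rm RS}=E\,d_\sigma(z)^2 .$$

Expectations include the average over $\sigma$, and we often omit this index.

**Theorem 1.** *For every nonconstant symmetric $F$ with $K\ge2$, we have $\alpha_c<\alpha_{\rm RS}$.*

Next draw replicas $J^1,J^2,\dots$ independently and uniformly from $S_M$, and let $R_k^{ab}=J_k^a\cdot J_k^b$. Let $\Gamma$ be the group of sign changes of hidden units that leave $F$ invariant. It acts on $S_M$, and it is trivial for the COMMITTEE and AND machines.

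We say that a limit in law of the overlap array has *$r$-step form* if it is distributed as $(s_k^as_k^bQ^{ab})$. Here the $s^a$ are independent and uniform in $\Gamma$, and $Q$ is an independent Parisi array, sampled from a Ruelle cascade [13], with

$$P(Q^{12}=q_i)=m_{i+1}-m_i,\qquad 0\le q_0<\dots<q_r<1,\qquad 0=m_0<\dots<m_{r+1}=1 .$$

The case $r=0$ is RS, and $r=1$ is the ansatz of [3]. The condition $q_r<1$ is no restriction below capacity, by the volume bound in Lemma 3.

**Theorem 2.** *For every nonconstant symmetric $F$ with $K\ge 2$ and every $r\ge0$ there is $\alpha_r<\alpha_c$ such that, for $\alpha_r<\alpha<\alpha_c$, no subsequential limit of the overlap array has $r$-step form.*

Call a pattern *$\eta$-marginal* for unit $k$ if $|h_k^\nu|<\eta$, and let $n_k(J,\eta)$ be the number of such patterns.

**Theorem 3.** *Let $F$ be the PARITY, COMMITTEE ($K$ odd) or AND function. For every $\varepsilon>0$ and every sufficiently small $\eta>0$ there is $\alpha_*<\alpha_c$ with the following property. If $\alpha_*<\alpha<\alpha_c$, then whp $S_M\ne\emptyset$, and for all $J,J'\in S_M$ and all $k$,*

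$$\left|\frac{n_k(J,\eta)}n-1\right|\le\varepsilon, \tag{1}$$

$$\left|\frac1{M-n}\sum_{\nu=1}^M h_k^\nu(J)\,h_k^\nu(J')-J_k\cdot J_k'\right|\le\varepsilon . \tag{2}$$

*Moreover, whp each set $\{J_k:J\in S_M\}$ is covered by $e^{\varepsilon n}$ balls of radius $\varepsilon$.*

### B. Marginal patterns and free units

Lemmas 1, 3 and 4 are proved in the Appendix. The first is a robust form of general position.

**Lemma 1.** *For $0<\delta<1$ there is $t>0$ such that, with probability at least $1-e^{-cn}$, each unit satisfies $\|G_k\|\le C\sqrt n$ and the following.*

*(i) For every unit vector $x$, fewer than $(1+\delta)n$ patterns have $|\xi_k^\nu\cdot x|<t$.*

*(ii) Every unit vector $\lambda\in\mathbb R^M$ with $|G_k^T\lambda|\le t\sqrt n$ has more than $(1-\delta)n$ entries of modulus greater than $t/\sqrt n$.*

So no unit has many more marginal patterns than couplings. The next lemma says that a unit with fewer has room to move. Volumes on spheres are normalized to one.

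**Lemma 2.** *For $0<\delta<1$ there is $\theta>0$ such that the following holds on the event of Lemma 1 for $\delta/2$. Let $|x|\le2$ and $0<\eta\le1$. Let signs $\tau_\nu$ be given on a set $\mathcal E$ of patterns, and put $u_\nu=\tau_\nu\,\xi_k^\nu\cdot x$. Suppose that*

$$\#\{\nu\in\mathcal E:u_\nu<\eta\}\le(1-\delta)n,\qquad \sum_{\nu\in\mathcal E}(u_\nu)_-^2\le\theta^2\eta^2n .$$

*Then the unit vectors that realize these signs on $\mathcal E$ have volume at least $e^{-C'n}$, where $C'$ depends only on $\delta$, $\eta$ and $F$.*

*Proof.* Let $A$ be the matrix with rows $\tau_\nu\xi_k^\nu$, $\nu\in\mathcal E$. We claim that some $v$ with $|v|\le\eta$ satisfies $u+Av\ge\theta\eta$ in every coordinate. Otherwise, separation of convex sets gives a unit vector $\lambda\ge0$ with $\lambda\cdot u+\eta|A^T\lambda|<\theta\eta\sum_\nu\lambda_\nu$. Since $\lambda\cdot u_-\le\theta\eta\sqrt n$, we get

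$$\lambda\cdot u_++\eta|A^T\lambda|\le C\theta\eta\sqrt n .$$

For small $\theta$, Lemma 1(ii) gives more than $(1-\delta/2)n$ entries $\lambda_\nu>t/\sqrt n$. At least $\delta n/2$ of them have $u_\nu\ge\eta$. Thus $\lambda\cdot u_+\ge\delta t\eta\sqrt n/2$, which is a contradiction for small $\theta$.

The cone of vectors with the given signs therefore contains $x+v+B$, where $B=\{w:\|Aw\|_\infty<\theta\eta\}$. Under the law $N(0,I/n)$, Šidák's inequality [14] bounds the measure of $B$ from below by the product of the measures of its slabs, hence by $e^{-C'n}$. Since $B$ is symmetric, the shift costs at most a factor $e^{-n|x+v|^2/2}$. The Gaussian measure of a cone equals its spherical volume. ∎

**Lemma 3.** *If $\alpha<\alpha_c$, then $S_M$ has volume at least $e^{-CN}$ with probability at least $1-e^{-cN}$. If $\alpha>\alpha_c$, then whp $S_M$ is empty.*

Let $U$ be a set of hidden units. A *$(U,\delta)$-family* is a finite set of at least $e^{\delta n}$ networks, any two of which are more than $\delta$ apart in every unit of $U$.

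**Lemma 4.** *Let $0<\delta<1$.*

*(i) Let a finite set of at least $e^t$ unit vectors have mutual distances greater than $\delta$. The fraction of them with positive field on a new Gaussian input is below $e^{-t}$ with probability at most $Ce^{-ct}$.*

*(ii) There is $\gamma=\gamma(\delta)>0$ with the following property. Give the units of $U$ a total of at most $\gamma n$ new Gaussian inputs, each with a prescribed sign. With probability at least $1-e^{-\gamma n}$, the members of a given $(U,\delta)$-family that have all these signs form a $(U,\delta/2)$-family.*

Call a nonempty set $U$ *free* if there is $\delta>0$ such that, for every $\alpha<\alpha_c$,

$$\limsup_N P\big(S_M\text{ contains a }(U,\delta)\text{-family}\big)>0 .$$

Note that $S_M$ decreases with $M$. So if $U$ is not free, then for each $\delta$ and all $\alpha$ close enough to $\alpha_c$ there is whp no such family of solutions.

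We will use the following *extension rule*. Suppose that $l\notin U$, and that in each member of a $(U,\delta)$-family of solutions, $J_l$ can be moved over a set of volume $e^{-C'n}$ without leaving $S_M$. Then $S_M$ contains a $(U\cup\{l\},\delta')$-family, where $\delta'$ depends only on $\delta$ and $C'$. Indeed, a cap of radius $\delta'$ has volume at most $(C\delta')^{n-1}$, so the new vectors $J_l$ can be chosen one after another. When $U=\emptyset$, one solution with this property suffices.

Say that $U$ *controls* $F$ if, whatever the values of the other units, both outputs can be produced by choosing the values in $U$.

**Lemma 5.** *A set that controls $F$ is not free. Consequently, for every $\eta>0$ and all $\alpha$ close enough to $\alpha_c$, whp every solution has a unit with $n_k(J,\eta)\ge n/2$.*

*Proof.* Suppose that $U$ controls $F$ and is free. Take a $(U,\delta)$-family in $S_M$ and add $\lfloor\beta n\rfloor$ patterns, with $\beta$ small in terms of $\delta$. Reveal their outputs and their inputs outside $U$. Keep the members that show the most frequent list of signs on these inputs. They make up a fraction at least $2^{-K\beta n}$, so they form a $(U,\delta/2)$-family.

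Now prescribe signs on $U$ that give the right outputs. By Lemma 4(ii), whp some member stores all new patterns. For $\alpha>\alpha_c-\beta/K$ this contradicts Lemma 3.

If a solution has $n_k<n/2$ for all $k$, Lemma 2 shows that $S_M$ contains a product of $K$ sets of volume $e^{-C'n}$. It then contains a family for the set of all units, with a constant independent of $\alpha$. That set controls $F$. ∎

### C. Replica symmetry

The least-adjustment map $\Pi$ jumps where two repairs are equally cheap. We first record the effect of these jumps. The function

$$\psi(x)=\tfrac12|\Pi(x)|^2=\max_{\tau\text{ legal}}\tfrac12\sum_k(\tau_kx_k)_+^2$$

is convex, and $\nabla\psi=\Pi$ almost everywhere. Off a closed null set, $\psi$ is locally quadratic with Laplacian $K-\zeta$. Hence, as distributions,

$$\operatorname{div}\Pi_\sigma=(K-\zeta_\sigma)\,dx+\mu_\sigma,\qquad \mu_\sigma\ge0,\qquad \mu_++\mu_-\ne0 . \tag{3}$$

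To see the last assertion, suppose that $\mu_\sigma=0$. The Hessian of $\psi$ is then bounded, so $\psi$ is differentiable. Every nearest point to $x$ is a subgradient of $\psi$ at $x$, so nearest points are unique everywhere. By the Bunt–Motzkin theorem $\bar L_\sigma$ is convex. If this holds for both outputs, the two sets are half-spaces and $F=\pm\tau_k$. Such an $F$ is not symmetric.

We have $z\cdot\Pi(z)=|\Pi(z)|^2=|z|^2-d(z)^2$. Gaussian integration by parts and (3) therefore give

$$E\,\zeta(z)>E\,d(z)^2=1/\alpha_{\rm RS}. \tag{4}$$

Thus RS predicts more zero fields than there are couplings. For the AND machine with $K=2$ this is the discrepancy noticed in [5].

*Proof of Theorem 1.* Fix $\delta>0$ and let $\eta=t$ be given by Lemma 1. Condition on the outputs. Let $\mathcal A\subset\mathbb R^{MK}$ be the closed set of arrays $a$ that satisfy $a^\nu\in\bar L_{\sigma^\nu}$ for all $\nu$ and have at most $(1+\delta)N$ entries of modulus below $\eta$.

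For unit vectors $\lambda=(\lambda_1,\dots,\lambda_K)\in\mathbb R^{MK}$, compare the processes

$$\sum_k\big(\lambda_k\cdot G_kJ_k+|\lambda_k|z_k\big)-\lambda\cdot a
\qquad\text{and}\qquad
\sum_k\big(\lambda_k\cdot g_k+|\lambda_k|\,g_k'\cdot J_k\big)-\lambda\cdot a,$$

where $z,g,g'$ are independent standard Gaussian vectors. Their covariances differ by

$$\sum_k\big(|\lambda_k||\lambda_k'|-\lambda_k\cdot\lambda_k'\big)\big(1-J_k\cdot J_k'\big),$$

which is nonnegative and vanishes for $J=J'$. Gordon's inequality [15] says that $E\min_{J,a}\max_\lambda$ is at least as large for the first process as for the second. It follows that

$$E\min_J\operatorname{dist}(h(J),\mathcal A)\ge E\operatorname{dist}(g,\mathcal A)-\sqrt N-\sqrt K .$$

Let $\alpha<\alpha_c$. By Lemmas 1 and 3 we can fix asymptotically balanced outputs for which the minimum on the left vanishes with probability at least $1/2$. Both distances are 1-Lipschitz functions of Gaussian variables. Concentration then gives $E\operatorname{dist}(g,\mathcal A)^2\le N+o(N)$.

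For $\beta\ge0$ put

$$e_\beta(x)=\min_{a\in\bar L_\sigma}\big(|x-a|^2+\beta\,\#\{k:|a_k|<\eta\}\big).$$

Then $\operatorname{dist}(g,\mathcal A)^2\ge\sum_\nu e_\beta(g^\nu)-\beta(1+\delta)N$, and so

$$\alpha_c\,E\,e_\beta(z)\le1+\beta(1+\delta).$$

Taking $\beta=0$ gives $\alpha_c\le\alpha_{\rm RS}$. Suppose that equality holds. As $\beta\downarrow0$ the minimizer tends to $\Pi(z)$ almost surely, so $\liminf(e_\beta-e_0)/\beta\ge\zeta$. Fatou's lemma gives $\alpha_{\rm RS}E\zeta\le1+\delta$. Since $\delta$ is arbitrary, this contradicts (4). ∎

### D. Replica symmetry breaking

We now prove Theorem 2 by showing that the excess of zero fields in (4) persists for any fixed number of steps. Let $\langle\cdot\rangle$ denote the average over replicas, taken to be zero if there is no solution. Suppose that at some $\alpha<\alpha_c$ the overlaps have a subsequential limit of $r$-step form.

*Step 1: the local fields.* Add one pattern. Given the overlaps, its fields $h_k^a$ on the replicas are centered Gaussian with covariance $\delta_{kl}R_k^{ab}$. The replicas that store it are independent uniform samples from $S_{M+1}$. In the limit infinitely many replicas do so, because $q_r<1$. Hence the overlaps and fields of the first three successful replicas converge in law.

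Their limit is described by the invariance property of Ruelle cascades [13], which we recall. Put $q_{r+1}=1$ and $\Delta_i=q_i-q_{i-1}$, and let $\phi_\Delta$ be the density of $N(0,\Delta I)$ on $\mathbb R^K$. Starting from $f_{r+1}=\ln 1_{L_\sigma}$, define

$$f_{i-1}(x)=\frac1{m_i}\ln E_z\,e^{m_if_i(x+\sqrt{\Delta_i}z)},\qquad
p_i(x,x')=\phi_{\Delta_i}(x'-x)\,e^{m_i[f_i(x')-f_{i-1}(x)]}. \tag{5}$$

Let $X_0\sim N(0,q_0I)$, and let $X_1,\dots,X_{r+1}=h$ be the Markov chain with transition densities $p_i$. The invariance property says that, for each $\sigma$, the successful replicas have the same overlap law as before. Up to the signs $s^a$, their fields are endpoints of copies of this chain. Two copies with $Q^{ab}=q_i$ agree up to $X_i$ and continue independently.

The patterns are exchangeable, so Lemmas 1 and 5 give

$$E\,\#\{k:|h_k|<t(\delta)\}\le\frac{1+\delta}\alpha,\qquad
P\big(\min_k|h_k|\le\eta\big)\ge\frac1{2K\alpha}. \tag{6}$$

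The second bound holds for each $\eta$ once $\alpha$ is close enough to $\alpha_c$.

We also need a moment bound in the system with $M+1$ patterns:

$$\sup_N E\langle|h^\nu|^4\rangle<\infty . \tag{7}$$

On the volume event of Lemma 3, two replicas from $S_M$ are within a suitable distance $\delta$ in some unit with probability at most $e^{-n}$. Take $m\le e^{n/4}$ replicas and apply Lemma 4(i) to each unit in turn, with $t=(\ln m)/K$. One of them stores the new pattern, except with probability $Cm^{-c}+e^{-cN}$. So the field of the first successful replica satisfies

$$P(|h|>T)\le mP(|z|>T)+Cm^{-c}+e^{-cN}.$$

Choosing $m=\lfloor\min(e^{T^2/8},e^{n/4})\rfloor$ gives the bound $Ce^{-cT^2}+Ce^{-cN}$. For $T>N$ we use $|h|\le|\xi|$ instead. This proves (7).

*Step 2: a sum rule.* For every smooth function $\Psi=\Psi(R^{12})$ and any number $M$ of patterns,

$$E\Big\langle\Psi\sum_\nu h_k^{\nu}(J^1)h_k^{\nu}(J^2)\Big\rangle
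=E\big\langle\Psi\,[(M+n)R_k^{12}-2nR_k^{13}R_k^{23}]\big\rangle+O(1). \tag{8}$$

To prove this, drop the index $k$ and let $B=e_ae_b^T$ be a matrix unit. Replace $G$ by $G(I+sB)$, and differentiate $E\langle\Psi J_a^1J_b^2\rangle$ at $s=0$ in two ways.

First, the density of $G$ has logarithmic derivative $\sum_\nu\xi^\nu\cdot B\xi^\nu-M\operatorname{tr}B$. Summing over $a,b$ gives the left side of (8) minus $ME\langle\Psi R^{12}\rangle$.

Second, the constraints involve only signs. The new solution space is therefore the image of the old one under $J\mapsto(I+sB)^{-1}J/|(I+sB)^{-1}J|$. This map has velocity $-BJ+(J\cdot BJ)J$, and its Jacobian has logarithmic derivative $nJ\cdot BJ-\operatorname{tr}B$. After summation over $a,b$, the velocity contributes $-n\langle\Psi R^{12}\rangle+O(1)$. The Jacobians and the normalization contribute $2n\langle\Psi(R^{12}-R^{13}R^{23})\rangle$. This proves (8).

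Apply (8) with $M+1$ patterns, with $\Psi$ equal to one near $(q_i,\dots,q_i)$ and zero near all other possible values of $R^{12}$. Sum over $k$ and use (7). For $a_i=E\,|E[h\mid\sigma,X_i]|^2$ we obtain

$$a_i=Kq_i+\frac1\alpha\Big(q_i-2E[Q^{13}Q^{23}\mid Q^{12}=q_i]\Big). \tag{9}$$

There is one exception, namely $i=0$ when $q_0=0$ and $\Gamma$ is nontrivial. In that case every unit is flipped by some element of $\Gamma$, so $a_0=0$ by symmetry.

*Step 3: the saturation limit.* If Theorem 2 is false, the above applies along a sequence $\alpha\uparrow\alpha_c$ with $r$ fixed. The parameters may degenerate in any way. The next lemma, proved in the Appendix, lists the possible outcomes.

**Lemma 6.** *For fixed $r$, the chains (5) have uniformly bounded moments of every order. Any sequence of them has a subsequence on which all $q_i$ converge and one of the following holds, where $j$ is the first index with $q_j\to1$.*

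*(a) The field $h$ has an absolutely continuous limit law.*

*(b) We have $j\le r$ and $m_j\to0$, and $(X_0,\dots,X_j,h)$ converges in law. In the limit $h=\Pi(X_j)$, and the chain is given by (5) with $m_i$ replaced by numbers $y_i\in[0,\infty)$ and $f_i$ replaced by functions $g_i$, starting from $g_j=-d^2/2$. The same convergence holds for two copies that branch at any level $i\le j$.*

For $y_i=0$ the recursion is read as a plain Gaussian average. The second bound in (6) rules out (a), so (b) holds.

In a Parisi array, the law of $Q^{13}$ given $Q^{12}$ is the equal mixture of the point mass at $Q^{12}$ and the unconditional law [13]. Condition on $Q^{12}=q_i$ with $i<j$. The events $Q^{13}\ge q_j$ and $Q^{23}\ge q_j$ each have probability $(1-m_j)/2$. By ultrametricity they are disjoint, and on either of them the other overlap equals $q_i$. For $i=j$, both overlaps are at least $q_j$ with probability $1-m_j/2$.

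So for all $i\le j$ the conditional expectation in (9) is $q_i+o(1)$. The limit chain, in which $q_j=1$, therefore satisfies

$$a_i=\bar a\,q_i\quad(0\le i\le j),\qquad \bar a=K-1/\alpha_c . \tag{10}$$

*Step 4: the count of zero fields.* Work with the limit chain, and delete any steps with $\Delta_i=0$. The last step, or the starting law if $j=0$, has positive variance. Hence $X_j$ has a positive continuous density $\varrho_\sigma$, and the $g_i$ with $i<j$ are smooth.

Differentiating (5) shows that $P_i=\nabla g_i(X_i)$ is a martingale, and that step $i$ has conditional mean $y_i\Delta_iP_{i-1}$. Since $\Pi(x)=x+\nabla g_j(x)$, we get

$$H_i:=E[h\mid\sigma,X_i]=X_i+\lambda_iP_i,\qquad \lambda_i=1+\sum_{i<l\le j}y_l\Delta_l .$$

Put $b_i=E\,H_i\cdot P_i$ and $D_i=E\operatorname{div}H_i$, viewing $H_i$ as a function of $X_i$. For $i=j$ we have $b_j=0$, because $\Pi(x)\perp x-\Pi(x)$, and the divergence is understood through (3):

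$$D_j=K-E\,\zeta(X_j)+E_\sigma\!\int\varrho_\sigma\,d\mu_\sigma>K-E\,\zeta(X_j). \tag{11}$$

Differentiate the transition density in its first argument, and then integrate by parts in its second. This gives

$$D_{i-1}=E\,H_i\cdot\Big[\frac{X_i-X_{i-1}}{\Delta_i}-y_iP_{i-1}\Big],\qquad
D_i=E\,H_i\cdot\Big[\frac{X_i-X_{i-1}}{\Delta_i}-y_iP_i\Big].$$

By (10), $E\,H_i\cdot(X_i-X_{i-1})=\bar a\Delta_i-\lambda_ib_i+\lambda_{i-1}b_{i-1}$. Therefore

$$\Delta_i(D_{i-1}-\bar a)=-\lambda_i(b_i-b_{i-1}),\qquad
\Delta_i(D_i-\bar a)=-\lambda_{i-1}(b_i-b_{i-1}).$$

It follows that $\Lambda=\lambda_i(D_i-\bar a)$ does not depend on $i$, and that $b_i-b_{i-1}=-\Lambda\Delta_i/(\lambda_{i-1}\lambda_i)$. Gaussian integration by parts in $X_0$ gives $a_0-\lambda_0b_0=q_0D_0$, so $b_0=-\Lambda q_0/\lambda_0^2$. Adding up,

$$0=b_j=-\Lambda\Big(\frac{q_0}{\lambda_0^2}+\sum_{i=1}^j\frac{\Delta_i}{\lambda_{i-1}\lambda_i}\Big).$$

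Hence $\Lambda=0$ and $D_j=K-1/\alpha_c$. By (11), $E\,\zeta(X_j)>1/\alpha_c$. But $h=\Pi(X_j)$ has $\zeta(X_j)$ zero coordinates, so the first bound in (6) gives $E\,\zeta(X_j)\le1/\alpha_c$. This contradiction proves Theorem 2. ∎

## III. Specific examples: the PARITY, COMMITTEE and AND machines

Lemma 5 leaves open that some hidden units are saturated while others have room to spare. We now exclude this unequal division of labor for the three machines.

### A. No hidden unit is free

**Proposition.** *For the PARITY, COMMITTEE and AND machines, no set of hidden units is free.*

For the PARITY machine each unit controls $F$, so Lemma 5 applies.

The other two functions are monotone. Call unit $k$ *aligned* on pattern $\nu$ if $\operatorname{sgn}h_k^\nu=\sigma^\nu$. Aligning a unit never spoils a correct output. Suppose that $U$ is a maximal free set, with constant $\delta$. By Lemma 5 its complement $V$ is nonempty.

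In a given solution, call $l\in V$ *needed* on a pattern if the output becomes wrong when all units of $U$ are aligned, $l$ is not aligned, and the other units keep their values. Given $\varepsilon,\eta>0$, call the solution *tight* if every $l\in V$ is needed on at least $(1-\varepsilon)n$ of its $\eta$-marginal patterns.

**Lemma 7.** *For any $\varepsilon,\eta>0$ and all $\alpha$ close enough to $\alpha_c$, whp at least half the members of every $(U,\delta)$-family of solutions are tight.*

*Proof.* Otherwise, for $\alpha$ arbitrarily close to $\alpha_c$ and with probability not tending to zero, there is a $(U,\delta/2)$-family whose members all fail the condition for the same $l$.

Form a set $T$ by selecting each pattern with probability $\beta$, independently of the data. Choose $\beta$ so small that whp $K|T|\le\gamma(\delta/4)n$. Decreasing $\eta$ preserves the failure, so by Lemma 1 we may assume $n_l(J,\eta)\le(1+\beta\varepsilon/2)n$.

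For each member, let $\mathcal E$ consist of all patterns except those in $T$ on which $l$ is not needed. The expected number of patterns in $\mathcal E$ that are $\eta$-marginal for $l$ is at most

$$\beta(1-\varepsilon)n+(1-\beta)(1+\beta\varepsilon/2)n\le(1-\beta\varepsilon/2)n .$$

So whp this number is at most $(1-\beta\varepsilon/4)n$ for half the members, and these form a $(U,\delta/4)$-family.

Now draw new inputs for the units of $U$ on $T$. The new data have the original law. By Lemma 4(ii), whp a $(U,\delta/8)$-subfamily has all units of $U$ aligned on all of $T$. Its members are solutions for the new data. They remain so when $J_l$ is replaced by almost any vector with the same signs on $\mathcal E$.

Lemma 2 and the extension rule give a $(U\cup\{l\},\delta')$-family with $\delta'$ independent of $\alpha$. Thus $U\cup\{l\}$ is free, contrary to maximality. ∎

*Proof of the Proposition for the AND machine.* Here $E\,d_+(z)^2=K/2$, so $\alpha_c<\alpha_{\rm RS}<4/K$. Whp there are therefore at most $(2-c)n$ patterns with positive output. Fix $l\in V$. Below two patterns per coupling a perceptron has a positive margin [16]. So whp there is a unit vector $x$, depending only on the positive patterns, with $\xi_l^\nu\cdot x\ge\kappa$ on all of them, for a constant $0<\kappa\le1$.

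Choose $\eta$ so that $n_l(J,\eta)\le(1+\varepsilon)n$. Since $U\neq\emptyset$, unit $l$ is never needed on a negative pattern. A tight solution thus has at most $2\varepsilon n$ negative patterns that are $\eta$-marginal for $l$.

Apply Lemma 2 to the vector $J_l+sx$, with the signs of $J_l$ on all patterns, with $\delta=1/2$, and with threshold $s\kappa$. Take $s\le\eta/2$ so small that at most $\varepsilon n$ patterns have $s|\xi_l^\nu\cdot x|>\eta/2$. Then $u_\nu\ge s\kappa$ except on at most $3\varepsilon n$ negative patterns, and on those $(u_\nu)_-\le s|\xi_l^\nu\cdot x|$.

The numbers $\xi_l^\nu\cdot x$ for negative patterns are independent standard Gaussians. For small $\varepsilon$, whp their $3\varepsilon n$ largest squares sum to at most $\theta^2\kappa^2n$. So Lemma 2 applies to every tight solution. By Lemma 7 and the extension rule, $U\cup\{l\}$ is free, a contradiction. ∎

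*Proof of the Proposition for the COMMITTEE machine.* The plan is to find about $2n$ patterns on which a free unit must be aligned, and to show that they are almost independent of that unit's inputs. Cover's theorem then leaves the unit no room.

Let $u=|U|$. By Lemma 5, $1\le u\le(K-1)/2$. Let $Z(J)$ be the set of patterns on which some $l\in V$ is both needed and $\eta$-marginal. On such a pattern all units of $U$ are aligned. Exactly $(K+1)/2-u$ units of $V$ are aligned, and only these can be needed. So for tight $J$,

$$|Z(J)|\ge\frac{K-u}{(K+1)/2-u}\,(1-\varepsilon)n\ge2(1-\varepsilon)n . \tag{12}$$

We choose the parameters in the order $\varepsilon,\eta,\rho,\alpha$, with $\varepsilon$ small in terms of $\delta$. Take $\eta$ so that always $n_l(J,2\eta)\le(1+\varepsilon)n$. Take $\rho<\min(\varepsilon,\delta/(4K))$ so small that moving $J_l$ by at most $7\rho$ changes at most $\varepsilon n$ fields by more than $\eta$. Take $\alpha$ so close to $\alpha_c$ that Lemma 7 applies and whp there is no $(U\cup\{l\},\rho)$-family of solutions for any $l\in V$.

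For any network $J'$, let $B(J')$ be the set of patterns that are $2\eta$-marginal for some $l\in V$. If $J$ is tight and $J'$ is within $7\rho$ of $J$ in each unit of $V$, then

$$|Z(J)\,\triangle\,B(J')|\le4K\varepsilon n . \tag{13}$$

Indeed, for each $l$ the first set receives at least $(1-\varepsilon)n$ patterns and the second at most $(1+\varepsilon)n$. All but $\varepsilon n$ of the former are among the latter.

Call a $(U,\delta/4)$-family of solutions *narrow* if it has diameter at most $2\rho$ in each unit of $V$. Whp the following two statements hold.

(A) *Every $(U,\delta)$-family of solutions contains a narrow $(U,\delta/2)$-family of tight members.* For each $l\in V$, the vectors $J_l$ of the family are covered by $e^{\rho n}$ balls of radius $\rho$, since there is no $(U\cup\{l\},\rho)$-family. Now use Lemma 7 and the pigeonhole principle.

(B) *There are at most $e^{K\rho n}$ centers such that every member of every narrow family is within $5\rho$ of one center in all units of $V$.* Otherwise, for some $l\in V$, there are $\lceil e^{\rho n}\rceil$ narrow families at mutual distances greater than $\rho$ in unit $l$. Choose one member from each in turn, keeping the choices more than $\delta/8$ apart in every unit of $U$. This is possible because each earlier choice excludes at most $K$ members of a family. The result is a $(U\cup\{l\},\rho)$-family, which was excluded.

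Let $\Omega$ be the event that the bounds of Lemma 1 hold and that a narrow $(U,\delta/2)$-family of tight solutions exists. By (A), $P(\Omega)$ is bounded below along a subsequence. On $\Omega$, select such a family $\mathcal F$ and a member $J$ as measurable functions of the data, and put $Z=Z(J)$. Off $\Omega$ put $Z=\emptyset$.

Fix $k\in U$. Let $W$ denote its inputs and $Y$ all other data. We bound the mutual information $I(Z;W\mid Y)$ from both sides.

Put $\gamma=\gamma(\delta/2)$. Split $W$ into blocks $W_1,\dots,W_b$ of at most $\gamma n$ patterns each, where $b$ depends only on $\delta$ and $F$. Redraw one block. By Lemma 4(ii), whp on $\Omega$ the members of $\mathcal F$ with unit $k$ aligned on the new block form a narrow family for the new data.

By (B) and (13), $Z$ is then within Hamming distance $4K\varepsilon n$ of one of $e^{K\rho n}$ sets determined by the new data. This leaves at most $e^{\omega n}$ possibilities, where $\omega\to0$ as $\varepsilon\to0$. The new block is independent of all the old data, so

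$$H(Z\mid Y,W_{\ne i})\le P(\Omega)\,\omega n+o(n).$$

The chain rule and the independence of the blocks give

$$I(Z;W\mid Y)\le\sum_{i=1}^bI(Z;W_i\mid Y,W_{\ne i})\le b\,P(\Omega)\,\omega n+o(n). \tag{14}$$

For the lower bound, draw $\lfloor\gamma n\rfloor$ further Gaussian vectors $W'$. Whp on $\Omega$, some $J'\in\mathcal F$ has positive fields on all of them in unit $k$. This unit is also aligned on $Z(J')$, and $|Z(J')\triangle Z|\le8K\varepsilon n$ by (13). In view of (12), the following event has probability at least $P(\Omega)-o(1)$: we have $|Z|\ge2(1-\varepsilon)n$, and some vector is positive on $W'$ and aligned on all but $8K\varepsilon n$ patterns of $Z$.

Suppose instead that $Z$ were independent of $(W,W')$ given $Y$. For small $\varepsilon$ the event prescribes at least $(2+\gamma/2)n$ signs. Cover's theorem and a union bound over the exceptions would give it probability at most $e^{-c_0n}$, where $c_0>0$ does not depend on $\varepsilon$. The data processing inequality yields

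$$I(Z;W\mid Y)=I(Z;W,W'\mid Y)\ge P(\Omega)\,c_0n-o(n).$$

This contradicts (14) once $\varepsilon$ is so small that $b\,\omega<c_0$. ∎

### B. The local fields

*Proof of Theorem 3.* Solutions exist whp by Lemma 3. The upper bound in (1) is Lemma 1(i). If a solution has $n_k(J,\eta)<(1-\varepsilon)n$, then Lemma 2 and the extension rule give a $(\{k\},\delta')$-family with $\delta'$ independent of $\alpha$. By the Proposition, whp this does not happen for $\alpha$ close to $\alpha_c$. Likewise there is whp no $(\{k\},\varepsilon)$-family, which proves the covering statement.

For (2), write $G_k=O\Sigma^{1/2}$ with $\Sigma=G_k^TG_k$. The isometry $O$ and the Wishart matrix $\Sigma$ are independent. Near saturation $M\ge3n/2$, so whp $cn\le\Sigma\le Cn$.

The fields of unit $k$ are $Ov$, where $v=\Sigma^{1/2}J_k$, and only their signs enter the constraints. So the set $\mathcal V$ of directions $v/|v|$ that occur in solutions is determined by $O$ and the other data. In particular, $\mathcal V$ is independent of $\Sigma$. By the covering statement with a small parameter $\varepsilon_1$, whp $\mathcal V$ has a $C\varepsilon_1$-net of at most $e^{\varepsilon_1n}$ points. We choose the net as a function of $\mathcal V$ alone.

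Put $T=(M-n)\Sigma^{-1}-I$. For a fixed unit vector $w$, the variable $1/(w\cdot\Sigma^{-1}w)$ has the law $\chi^2_{M-n+1}$. Hence $|w\cdot Tw|\le\varepsilon_2$, except with probability $2e^{-c(\varepsilon_2)n}$.

Take $2\varepsilon_1<c(\varepsilon_2)$ and apply this bound to the normalized sums and differences of net points. Since $\|T\|\le C$, whp $|w\cdot Tw'|\le\varepsilon_2+C\varepsilon_1$ for all $w,w'\in\mathcal V$. Finally,

$$v\cdot Tv'=(M-n)\,J_k\cdot J_k'-\sum_\nu h_k^\nu(J)h_k^\nu(J'),\qquad |v||v'|\le C(M-n).$$

Choosing $\varepsilon_2$ and then $\varepsilon_1$ small proves (2). ∎

Let $p(h)$ be the averaged distribution of the field at one hidden unit, as defined in [3]. Let $N\to\infty$, then $\alpha\uparrow\alpha_c$, and then $\eta\downarrow0$, taking upper or lower limits. Theorem 3 gives

$$\int_{-\eta}^{\eta}p(h)\,dh\to\frac1{K\alpha_c},\qquad \int h^2p(h)\,dh\to1-\frac1{K\alpha_c}. \tag{15}$$

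In other words, the fields outside the peak have mean square one, just as before learning.

Table I compares the first law with the replica results for $K=3$. One step of RSB removes most of the excess weight. The exact value of the ratio is one, so the peak does not shrink to zero.

**Table I.** The predicted weight of the peak multiplied by $K$ and by the predicted capacity, for $K=3$. The entries are computed from the weights and one-step capacities in [3] and from $\alpha_{\rm RS}$.

| Machine | RS | One-step RSB | Exact |
|---|---|---|---|
| COMMITTEE | 2.5 | 1.13 | 1 |
| PARITY | 5.2 | 1.2 | 1 |
| AND | 1.07 | none found in [3] | 1 |

### C. Correlation coefficients

The sampling argument of Sec. II D also shows which part of the least-adjustment picture survives. The first replica sees a standard Gaussian field on the new pattern, and it is retained whenever this field is legal. So for every $F$ considered here, every $\alpha<\alpha_c$ and every Borel set $A\subset L_\sigma$,

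$$P(h\in A\mid\sigma)\ge P(z\in A)-o(1). \tag{16}$$

In particular $p(h)$ has no gap, as found in [3] within RS and one-step RSB. Also, each legal internal representation has limiting probability at least $2^{-K}$ given the output.

For the $K=3$ COMMITTEE machine let $x$ be the probability of $(+,+,+)$ given $\sigma=+1$. The correlation coefficients $c_i=E[\tau_1\cdots\tau_i\mid\sigma=+1]$ are

$$c_1=\frac{1+2x}3,\qquad c_2=\frac{4x-1}3,\qquad c_3=2x-1 .$$

By (16), $x\ge1/8-o(1)$. The RS values $5/12$, $-1/6$ and $-3/4$ are therefore asymptotic lower bounds. This agrees with the signs of all three one-step corrections in [3].

## IV. Summary

We have studied tree networks with a fixed number of hidden units, storing Gaussian inputs with unbiased outputs at zero margin. In the PARITY, COMMITTEE and AND machines, every hidden unit of every solution near saturation has asymptotically as many marginal patterns as couplings. Together with the linear invariance of the problem, this gives the two laws (15).

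The same count of marginal patterns limits the replica approach. Where two repairs of a wrong internal representation compete, the least-adjustment map jumps. Any ansatz with a fixed number of RSB steps then predicts more zero fields at saturation than there are couplings. This applies to every nonconstant symmetric output function, including that of the AND machine.

We have not computed $\alpha_c$ or the correlation coefficients. Theorem 2 excludes any bounded number of steps near saturation, but it does not show that the overlap distribution is continuous at a fixed load. We also do not know whether Theorem 3 holds for all symmetric output functions.

## Appendix: auxiliary estimates

*Proof of Lemma 1.* The norm bound is standard. Let $A$ be an $a\times b$ Gaussian matrix with $n\le a\le2n$ and $a-b\ge\delta n$. For a fixed unit vector $x$ we have $P(|Ax|\le2s\sqrt n)\le(Cs)^a$. An $(s/C)$-net of the sphere has at most $(C/s)^b$ points. So the probability that $\|A\|\le C\sqrt n$ while the least singular value is below $s\sqrt n$ is at most $C^ns^{\delta n}$.

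For small $s$ this survives a union bound over all $2^M$ sets of rows. Apply it to the submatrices with $\lceil(1+\delta)n\rceil$ rows, and to the transposes of those with $\lfloor(1-\delta)n\rfloor$ rows. The first case gives (i) for $t\le s/2$.

For (ii), suppose that $\lambda$ has at most $(1-\delta)n$ entries above $t/\sqrt n$ in modulus. Its other entries have total norm at most $Ct$. Hence $|G_k^T\lambda|\ge[s(1-Ct)-Ct]\sqrt n$, which exceeds $t\sqrt n$ for small $t$. ∎

*Proof of Lemma 3.* We delete some patterns and repair the rest, a strategy used for the perceptron in [11]. Suppose that $P(S_M\ne\emptyset)\ge p>0$ at load $\alpha$ along a subsequence. We show that the volume bound holds along it at every load $\alpha'<\alpha$. Both assertions then follow from the definition of $\alpha_c$.

Choose $\alpha'<\alpha''<\alpha$, and at load $\alpha''$ put

$$\Phi=\min_J\Big(\sum_\nu d_{\sigma^\nu}(h^\nu)^2\Big)^{1/2}.$$

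At load $\alpha$ there is an asymptotically balanced output sequence given which a solution exists with probability at least $p/2$. Except with probability $e^{-cN}$, each output value occurs less often at load $\alpha''$ than in this sequence. Given such outputs, $P(\Phi=0)\ge p/2$. Since $\Phi$ is 1-Lipschitz in the inputs, for any fixed $\varepsilon$ we have $\Phi\le\varepsilon\sqrt n$ with probability at least $1-e^{-cN}$.

Take a minimizer, and let $\tau^\nu$ be the sign vector of a legal orthant nearest to $h^\nu$. Choose $\delta$ with $(1+2\delta)\alpha'/\alpha''<1-\delta$, and put $\eta=t(\delta)$. For small $\varepsilon$, each unit satisfies $\sum_\nu(\tau_k^\nu h_k^\nu)_-^2\le\theta^2\eta^2n$ and has at most $(1+2\delta)n$ patterns with $\tau_k^\nu h_k^\nu<\eta$.

Keep a uniformly random set of $\lfloor\alpha'N\rfloor$ patterns. With probability at least $1-e^{-cN}$, at most $(1-\delta)n$ of these exceptional patterns remain for each unit. Lemma 2, applied to every unit, gives the volume bound. ∎

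*Proof of Lemma 4.* Estimates of this type go back to Talagrand; see [17]. For (i), choose $m=\lfloor e^t/2\rfloor$ of the vectors at random. If the positive fraction is below $e^{-t}$, then with probability at least $1/2$ none of the chosen vectors has a positive field. Their mutual overlaps are at most $q=1-\delta^2/2$. By Slepian's inequality, the probability that none has a positive field is at most

$$P\Big(\sqrt q\,z_0+\sqrt{1-q}\,\max_{1\le i\le m}z_i\le0\Big)\le Cm^{-c},$$

where the $z_i$ are independent standard Gaussians. The last bound follows by distinguishing whether the maximum exceeds $\sqrt{\ln m}$.

For (ii), impose the signs one at a time. Let $\ell_i$ be the decrease of the logarithm of the family size at step $i$, capped at $\delta n/2$. Set $\ell_i=0$ once fewer than $e^{\delta n/2}$ members remain. By (i), $P(\ell_i>t\mid\text{past})\le Ce^{-ct}$. Failure requires $\sum_i\ell_i\ge\delta n/2$. By the exponential Markov inequality this has probability at most $C^{\gamma n}e^{-c\delta n/4}$, which is at most $e^{-\gamma n}$ for small $\gamma$. ∎

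*Proof of Lemma 6.* Here constants depend only on $r$ and $K$. Consider any process that starts at $x$ at level $i$ and ends in $L$. Let $\mathcal K_l$ be the expected relative entropy of its $l$th step, given the past, with respect to $N(0,\Delta_lI)$. Iterating the Gibbs variational principle gives

$$-f_i(x)\le\sum_{l>i}\mathcal K_l/m_l, \tag{A1}$$

with equality for the chain (5).

Let $\mathcal O$ be a legal orthant whose closure contains $\Pi(x)$. A Gaussian step shifted by $v$ has relative entropy $|v|^2/(2\Delta)$. If the noise is also conditioned to lie in $\mathcal O$, the relative entropy is at most $(|v|+C\sqrt\Delta)^2/(2\Delta)$.

*Moments.* Starting at level $i-1$, shift by $\Pi(x)-x$ at step $i$, and condition the noise of this and all later steps to lie in $\mathcal O$. The endpoint lies in $\mathcal O$. Since the $m_l$ increase, (A1) gives $-m_if_{i-1}(x)\le d(x)^2/\Delta_i+C$. Therefore

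$$p_i(x,x')\le C\,e^{d(x)^2/\Delta_i}\,\phi_{\Delta_i}(x'-x)\,e^{m_if_i(x')},\qquad f_i\le0 . \tag{A2}$$

The conditional $L^s$ norm of step $i$ is thus at most $C_s(d(x)+\sqrt{\Delta_i})$. As $d(x)\le|x|$, all moments are uniformly bounded.

*The levels above $j$.* Pass to a subsequence on which the $q_i$ converge. Suppose that $j\le r$, and put $\chi=\sum_{l>j}m_l\Delta_l$. Let $l_0>j$ maximize $m_l\Delta_l$, so that $m_{l_0}\Delta_{l_0}\ge\chi/(r+1)$.

Use the following process in (A1). At each step $l>j$, shift by $(m_l\Delta_l/\chi)(\Pi(x)-x)$. At step $l_0$, also subtract the noise accumulated since level $j$. From step $l_0$ on, condition the noise to lie in $\mathcal O$. Since $1/m_l\le(r+1)(1-q_j)/\chi$ for $l\ge l_0$, we obtain

$$-2\chi f_j(x)\le\big(d(x)+C\sqrt{1-q_j}\big)^2 .$$

For the true chain, Talagrand's transport inequality [18] bounds the $L^2$ norm of step $l$ by $\sqrt{2\Delta_l\mathcal K_l}+\sqrt{K\Delta_l}$. The Cauchy–Schwarz inequality and equality in (A1) now give

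$$d(x)\le E\big[\,|h-x|^2\bigm|X_j=x\big]^{1/2}\le\sqrt{-2\chi f_j(x)}+o(1)\le d(x)+o(1), \tag{A3}$$

uniformly in $x$. Hence $\chi f_j\to-d^2/2$ locally uniformly, with $-C(1+|x|^2)\le\chi f_j\le0$. Also $|h-X_j|-d(X_j)\to0$ in probability.

*The two cases.* Pass to a further subsequence on which the laws converge and, if $j\le r$, each $m_i/\chi$ converges in $[0,\infty]$.

Suppose first that $j=r+1$, or that $1\le j\le r$ and $m_j/\chi\to\infty$. Then $\Delta_j$ is bounded below, and $e^{m_jf_j}\to0$ outside $\bar L$. By (A2), $X_j$ has an absolutely continuous limit law carried by $\bar L$. Moreover $h-X_j\to0$, trivially if $j=r+1$ and by (A3) otherwise. This is case (a).

In the remaining case, $m_i/\chi\to y_i<\infty$ for $1\le i\le j$. Since $\chi\le1-q_j$, we have $m_j\to0$. Apply dominated convergence in (5), going down from level $j$. It gives $\chi f_i\to g_i$ locally uniformly, and Jensen's inequality preserves the quadratic lower bound. So the transition kernels converge weakly, locally uniformly in the starting point. The chain therefore converges, and so do two branching copies.

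In the limit $X_j$ has a density, $h\in\bar L$, and $|h-X_j|=d(X_j)$. Hence $h=\Pi(X_j)$ almost surely. This is case (b). ∎

## References

[1] A. Engel, *Correlation of internal representations in feed-forward neural networks*, arXiv:cond-mat/9604070.

[2] E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990); E. Barkai, D. Hansel and H. Sompolinsky, Phys. Rev. A **45**, 4146 (1992); A. Engel *et al.*, Phys. Rev. A **45**, 7590 (1992).

[3] D. Malzahn and A. Engel, *Correlations between hidden units in multilayer neural networks and replica symmetry breaking*, arXiv:cond-mat/9906201.

[4] M. Griniasty and T. Grossman, Phys. Rev. A **45**, 8924 (1992).

[5] F. Gerl and U. Krey, *Replica symmetry breaking and the Kuhn-Tucker cavity method in simple and multilayer perceptrons*, arXiv:cond-mat/9610165.

[6] S. Franz, S. Hwang and P. Urbani, *Jamming in multilayer supervised learning models*, arXiv:1809.09945.

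[7] B. L. Annesi, E. M. Malatesta and F. Zamponi, *Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks*, arXiv:2410.06717.

[8] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[9] M. Stojnic, arXiv:2312.08244 and arXiv:2312.08257.

[10] OpenAI, *The free energy of the spherical random perceptron*, preprint, github.com/openai/math (2026). For related work see H.-B. Chen and J.-C. Mourrat, *On Hamilton-Jacobi equations and perceptron models*, arXiv:2611.20870.

[11] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint, github.com/openai/math (2026).

[12] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[13] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. **197**, 247 (1998); D. Panchenko, *The Sherrington-Kirkpatrick Model* (Springer, 2013), Chaps. 2 and 4.

[14] Z. Šidák, J. Am. Stat. Assoc. **62**, 626 (1967).

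[15] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[16] E. Gardner, J. Phys. A **21**, 257 (1988). For proofs see M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003), and M. Stojnic, arXiv:1306.3979.

[17] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011), Chaps. 8 and 9; S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA (2023).

[18] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
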